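# Limits of Learning-Augmented Exact Algorithms: Speedup Curves and the Price of Pairwise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Belova, Dementiev and Sagunov (2026) showed that noisy predictions of a solution accelerate exhaustive search and monotone local search, even when the errors are only pairwise independent. We study how far these two findings extend to arbitrary subset problems.

Let $\delta$ be the error rate and $H$ the binary entropy. For every problem, the optimal running-time exponent is a nondecreasing 1-Lipschitz function of $H(\delta)$ that vanishes at zero. If randomized algorithms for Circuit-SAT cannot beat exhaustive search by an exponential factor, then *every* computable function of this kind occurs.

Under the same assumption, limited independence can be exponentially costly. For each fixed $t$, we construct a problem that takes polynomial time with independent predictions of accuracy 51%, but exponential time with $t$-wise independent predictions of accuracy 99%. At equal error rates, the loss in the exponent never exceeds $H(2\delta(1-\delta))-H(\delta)$. Our examples attain a $1-o(1)$ fraction of this bound as $\delta\to0$ and as $\delta\to\frac12$. In the query model the bound is attained for every $\delta$, unconditionally.

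## 1 Introduction

Suppose that an algorithm searches for a feasible subset of $[n]$, and that a predictor tells it, with accuracy $\frac12+\varepsilon$, whether each element belongs to a fixed solution. Belova et al. (2026) proved that this reduces exhaustive search to time $(2-\Omega(\varepsilon^2))^n$. For problems with a $c^k$ extension algorithm, it improves the $(2-\frac1c)^n$ bound of Fomin et al. (2019) to $(2-\frac1c-\Omega_c(\varepsilon^2))^n$. They emphasize that the gain grows smoothly with the accuracy, and that it needs only pairwise independent errors.

These results compare two generic algorithms with their prediction-guided versions. We ask what happens to the *best* algorithm for a problem. How can its running time depend on the accuracy? Can it always make do with pairwise independence?

**The information-theoretic perspective.** With independent errors of rate $\delta=\frac12-\varepsilon$, a prediction carries at most $(1-H(\delta))n$ bits about the solution. This suggests a cap on the speedup, which we prove. Pairwise independence already controls the *number* of errors, and generic search uses nothing else. An algorithm that exploits the structure of a problem may also depend on the *pattern* of the errors. Our examples place the errors so that the structure conceals them.

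**Setting.** A subset problem $\Phi$ maps an instance $I$ to a universe $[n]$, with $n\le|I|$, and to a family $\mathcal F_I$ of solutions. Membership in $\mathcal F_I$ is decidable in polynomial time, and the task is to find a solution. In $\Phi$-Extension we are also given $X$ and $k$, and must complete $X$ to a solution with at most $k$ further elements.

We identify subsets with vectors in $\mathbb F_2^n$. A prediction for $S^*\in\mathcal F_I$ is $Y=S^*+e$. It comes from a *$(t,\delta)$-predictor* if the errors $e_i$ are $t$-wise independent and $\Pr[e_i=1]\le\delta$ for all $i$. Here $t\ge2$ and $\delta\in[0,\frac12]$, and $t=\infty$ denotes mutual independence.

The *exponent* $E_t(\delta)$ is the infimum of all $a$ for which a randomized algorithm finds a solution in time $2^{an}|I|^{O(1)}$ with probability $1-o(1)$. This must hold uniformly over instances, solutions $S^*$ and $(t,\delta)$-predictors. The algorithm may know $t$ and $\delta$. The value $E_t(\frac12)$ is the exponent without predictions.

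Logarithms are binary. We write $x_+=\max(x,0)$ and $\delta*\rho=\delta(1-\rho)+\rho(1-\delta)$.

**The hardness assumption.** The fixed-width hypotheses ETH and SETH were refuted in 2026, while the $2^n$ hypothesis for CNF-SAT of unbounded width remains open (see MIT Hardness Group, 2026). We use general circuits. Let $s\in[0,1]$ be the infimum of all $a$ such that Circuit-SAT with $m$ inputs has a randomized algorithm running in time $2^{am}\cdot\mathrm{poly}(\text{size})$. The randomized CNF-SAT hypothesis implies $s=1$.

**Our results and contributions.** Our first result (Theorem 1) is unconditional. For every problem and every $t$, the curves $f=E_\infty$ and $g=E_t$ satisfy:

- **(C1)** $f(0)=g(0)=0$, and for $\rho\le\delta$ both $f(\delta)-f(\rho)$ and $g(\delta)-g(\rho)$ lie in $[0,\,H(\delta)-H(\rho)]$.
- **(C2)** $f(\delta)\le g(\delta)\le f(\rho)+H(\delta*\rho)-H(\rho)$ for all $\delta,\rho\in[0,\frac12]$.

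So predictions never lower the optimal exponent by more than $1-H(\delta)=\Theta(\varepsilon^2)$. Passing from mutual to pairwise independence raises it by at most
$$\Pi(\delta)=H(\delta*\delta)-H(\delta)\le\min\{H(\delta),\,1-H(\delta)\}.$$

Our second result (Theorem 2) shows that, if $s=1$, every computable curve allowed by (C1) belongs to some problem. For one problem, searching a Hamming ball around the prediction has the optimal exponent at every accuracy. Another has a positive exponent that a predictor of accuracy 99% does not lower at all.

Our main result (Theorem 3) separates limited from mutual independence. For each fixed $t$ and all rational $\delta,\rho\in(0,\frac12)$, we construct a problem that takes polynomial time with an $(\infty,\rho)$-predictor. If $s>0$, it takes exponential time with a $(t,\delta)$-predictor. It has a $c^k$ extension algorithm for some constant $c$, so it lies in the class treated by Belova et al. If $s=1$ and $\rho=\delta$, the exponent can be made $(1-o(1))\Pi(\delta)$ at both ends of the accuracy range.

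Finally (Theorem 4), in the query model (C1) and (C2) describe exactly the possible *pairs* of curves, for every $t=o(n)$. This needs no assumption.

**Related work.** The closest work is Belova et al. (2026), which proves upper bounds only. Noisy membership predictions were used earlier for approximation by Cohen-Addad et al. (2024). Without predictions, Esmer et al. (2024) proved that monotone local search is optimal in an oracle model.

Replacing advice by guessing is standard (see Aggarwal and Maurer, 2011). Paying only the mutual information for the guess is the idea behind channel simulation (Harsha et al., 2010). Theorem 2 is a running-time analogue of the description of Hamming rate–distortion curves of individual strings by Vereshchagin and Vitányi (2010). Our reductions use coset coding (Wyner, 1975) and syndrome sketches (Dodis et al., 2008).

Kumar and Sivakumar (1999) used codes to make witnesses recoverable from corrupted copies. Smith (2007) showed that suitable capacity-achieving codes tolerate errors of limited independence, whereas we need codes that do not. Holmgren and Wein (2021) used codes to separate bounded from full independence in hypothesis testing.

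**Organization.** Section 2 proves (C1) and (C2) and realizes every computable curve. Section 3 gives the separation. Section 4 treats the query model.

## 2 Speedup as a Function of Accuracy

### 2.1 Converting One Predictor into Another

To obtain a different kind of prediction from $Y$, we add a random vector $z$. The desired law of $z$ depends on the unknown error $e$. We therefore sample from a fixed law and repeat.

**Lemma 1.** *Let $\mathcal A$ be an algorithm, and let $Q$ be the law of $n$ independent Bernoulli$(q)$ bits, where $0<q\le\frac12$. Suppose that $z$ can be drawn from a law $P(z\mid e)$ so that, with probability $1-o(1)$, $\mathcal A$ succeeds on $Y+z$ and $P(z\mid e)\le2^{an+o(n)}Q(z)$. Then, for every $\eta>0$, running $\mathcal A$ on $Y+z$ for $2^{(a+\eta)n}$ independent samples $z\sim Q$ finds a solution with probability $1-o(1)$.*

*Proof.* By Markov's inequality, for all $e$ outside a set of probability $o(1)$, the two events hold together with conditional probability at least $\frac12$. For such $e$, one trial under $Q$ succeeds with probability at least $2^{-an-o(n)}$. Each output can be checked. ∎

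Replacing $q$ by a close dyadic rational costs at most another factor $2^{\eta n}$, so irrational parameters do not affect exponents.

**Theorem 1.** *For every subset problem and every $t\ge2$, the curves $f=E_\infty$ and $g=E_t$ satisfy (C1) and (C2).*

*Proof.* At $\delta=0$ the prediction is a solution. Monotonicity and $f\le g$ follow from inclusions between classes of predictors. By Chebyshev's inequality, every $(t,\delta)$-predictor has $|e|\le\delta n+n^{2/3}$ with probability $1-o(1)$.

**Restoring independence.** Assume $q=\delta*\rho>0$, since otherwise there is nothing to prove. Draw a fresh vector $e'$ of independent Bernoulli$(\rho)$ bits and put $z=e+e'$. Then $Y+z=S^*+e'$ is an $(\infty,\rho)$-prediction. With probability $1-o(1)$, we have $P(z\mid e)\le2^{-H(\rho)n+o(n)}$ and $|z|\le qn+o(n)$. The latter gives $Q(z)\ge2^{-H(q)n-o(n)}$. Lemma 1 yields (C2), and hence also (C1) for $\rho=0$.

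**Raising the accuracy.** Let $0<\rho<\delta$, and define $q$ by $\rho*q=\delta$. Consider independent bits $A\sim\mathrm{Bernoulli}(\rho)$ and $Z\sim\mathrm{Bernoulli}(q)$. Given $e$, draw the $z_i$ independently, each from the law of $Z$ conditioned on $A+Z=e_i$. For $p_j=\Pr[A=1\mid A+Z=j]$, Bayes' rule gives
$$p_1-p_0=\frac{(1-2\delta)\,\rho(1-\rho)}{(1-2\rho)\,\delta(1-\delta)}\ge0,\qquad(1-\delta)p_0+\delta p_1=\rho .$$
Thus each bit of $e+z$ equals 1 with probability at most $\rho$. These bits retain the independence of $e$, because each coordinate is processed separately.

Given $e$, the quantity $\log(P(z\mid e)/Q(z))$ is a sum of independent bounded terms. Let $D_j$ be the mean of a term with $e_i=j$. Then
$$(1-\delta)D_0+\delta D_1=I(Z;A+Z)=H(\delta)-H(\rho),$$
$$D_1-D_0=\log\frac{1-\delta}{\delta}-(p_1-p_0)\log\frac{1-\rho}{\rho}.$$
The difference is zero for $\delta=\frac12$. Otherwise it is nonnegative, because
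$$\frac{x(1-x)}{1-2x}\ln\frac{1-x}{x}=\frac12-\sum_{j\ge1}\frac{(1-2x)^{2j}}{4j^2-1}$$
increases on $(0,\frac12)$. Since $|e|\le\delta n+o(n)$, the sum is at most $(H(\delta)-H(\rho))n+o(n)$ with probability $1-o(1)$. Lemma 1 gives (C1). ∎

### 2.2 Every Curve Occurs

Our explicit problems are built from linear maps $\sigma,\tau$ on $\mathbb F_2^n$ that are constructible in polynomial time.

> **$(\sigma,\tau)$-SAT**
> *Input:* $n$ in unary, a vector $u$ and a circuit $\varphi$.
> *Task:* Find $S\in\mathbb F_2^n$ with $\sigma(S)=u$ and $\varphi(\tau(S))=1$.

A reduction to this problem must supply a prediction without knowing a solution. It can do so when $\tau(e)$ is hard to guess from $\sigma(e)$.

We use the leftover hash lemma with side information (Dodis et al., 2008). It states that if $\sum_u\max_v\Pr[U=u,V=v]\le p$ and $M$ is an independent uniform binary matrix with $m$ rows, then $(M,U,MV)$ is within statistical distance $\frac12\sqrt{p2^m}$ of $(M,U,\text{uniform})$.

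**Lemma 2 (Hiding).** *Let $e$ be $t$-wise independent with marginals at most $\delta$, and samplable in polynomial time up to statistical distance $o(1)$. Let $a>0$, and let $\mathcal G$ be a set with $\Pr[e\in\mathcal G]=1-o(1)$ and*
$$\sum_u\max_v\Pr[e\in\mathcal G,\ \sigma(e)=u,\ \tau(e)=v]\le2^{-an+o(n)}.$$
*Then $(\sigma,\tau)$-SAT has $E_t(\delta)\ge sa$.*

*Proof.* Let $\psi$ be a circuit with $m$ inputs. Fix $0<\eta<a$ and put $n=\lceil m/(a-\eta)\rceil$. Draw $e$. Independently draw a uniform $Y\in\mathbb F_2^n$, a uniform matrix $M$ with $m$ rows, and a uniform $w\in\mathbb F_2^m$. Run an algorithm for $(\sigma,\tau)$-SAT with prediction $Y$ on
$$u=\sigma(Y+e),\qquad\varphi(v)=\psi(Mv+w).$$
Any solution $S$ gives the satisfying assignment $M\tau(S)+w$ of $\psi$.

Suppose $\psi(x)=1$, and consider the ideal experiment in which $w=x+M\tau(Y+e)$. There $S^*=Y+e$ is a solution. The pair $(S^*,M)$ determines the instance and is independent of $e$. So $Y=S^*+e$ is a legitimate prediction, and the algorithm succeeds with probability $1-o(1)$.

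In both experiments, the input is the same function of $(Y,M,\sigma(e),w)$. Apply the leftover hash lemma conditioned on $e\in\mathcal G$. It shows that $M\tau(e)$ is within $o(1)$ of uniform, jointly with $(Y,M,\sigma(e))$. Hence the two input distributions are at distance $o(1)$, and the reduction also succeeds with probability $1-o(1)$. Therefore $s\le E_t(\delta)/(a-\eta)$. ∎

For the matching algorithms, we need each parity check to halve the number of candidate errors. The next lemma follows the argument of Zyablov and Pinsker (1981). A *fibre* of a map is the preimage of one value.

**Lemma 3.** *Let $\ell=\lceil2\sqrt b\rceil$, and let $V_r$ be the size of a radius-$r$ ball in $\mathbb F_2^b$. There is an invertible $b\times b$ matrix $G$ such that, for all $0\le r,j\le b$, every fibre of its first $j$ rows contains at most $2^{(\log V_r-j)_++2\ell}$ vectors of weight at most $r$.*

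*Proof.* Choose $G$ uniformly and put $j_r=\lceil\log V_r\rceil+\ell$. Suppose $j_r\le b$. The probability that some fibre of the first $j_r$ rows contains $\ell$ linearly independent vectors of weight at most $r$ is at most
$$V_r^\ell\,2^{j_r}\,2^{-j_r\ell}\le2^{b-\ell^2}\le2^{-3b}.$$
Since $G$ is invertible with probability more than $\frac14$, some invertible $G$ avoids all these events. Each such fibre then contains at most $2^{\ell-1}$ vectors of weight at most $r$. A fibre of the first $j$ rows is covered by $2^{(j_r-j)_+}$ of these fibres, which gives the bound. If $j_r>b$, the total fibre size $2^{b-j}$ is already small enough. ∎

**Theorem 2.** *Assume $s=1$. Let $f$ be a computable function on $[0,\frac12]$ with $f(0)=0$ and $0\le f(\delta)-f(\rho)\le H(\delta)-H(\rho)$ for $\rho\le\delta$. Then some subset problem has $E_t=f$ for every $t\in\{2,3,\dots,\infty\}$.*

*Proof.* Write $f(\delta)=F(H(\delta))$, so that $F$ is computable, nondecreasing and 1-Lipschitz. We build one problem for each pair of rationals $(h,R)$ with $0<h\le1$ and $0<R<F(h)$. Note that $R<h$.

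For large $n$, let $b=\lfloor\log\log n\rfloor$. The matrix $G$ of Lemma 3 can be found by exhaustive search in polynomial time. Split $[n]$ into $N=\lfloor n/b\rfloor$ blocks, ignoring the remainder, and apply $G$ to each block. Let $\sigma$ collect the first $\lfloor(h-R)b\rfloor$ output bits of every block, and let $\tau$ collect the next $\lfloor Rb\rfloor$.

The problem $\Phi$ is the union of these $(\sigma,\tau)$-SAT problems. An instance also contains $(h,R)$ and a computation certifying $R<F(h)$. Instances with an invalid certificate have no solutions.

Put $\gamma=b^{-1/4}$. Call a block *heavy* if it contains more than $(\delta+\gamma)b$ errors, and let $T$ be the set of vectors with at most $\gamma N$ heavy blocks. Under pairwise independence, a block is heavy with probability at most $\gamma^2/4$. So $\Pr[e\in T]\ge1-\gamma/4$.

**Claim.** *Given the first $j$ output bits of every block, at most $2^{(H(\delta)-j/b)_+n+o(n)}$ vectors of $T$ are consistent with them, and they can be listed within that time.*

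Indeed, there are at most $2^{N+\gamma n+b}=2^{o(n)}$ choices for the heavy blocks, their contents and the remainder. Lemma 3 bounds the choices in each other block.

**Running time.** We run two algorithms in parallel. The first finds a satisfying input of $\varphi$ by exhaustive search and inverts $G$. Its exponent is at most $R$. The second lists all $e\in T$ with $\sigma(e)=\sigma(Y)+u$ and tests $Y+e$. By the claim, its exponent is at most $(H(\delta)-h+R)_+$.

If $H(\delta)\ge h$, the first bound is at most $f(\delta)$ by monotonicity. Otherwise the second is at most $f(\delta)$ by the Lipschitz condition. The $o(n)$ terms do not depend on $(h,R)$, so $E_2\le f$.

**Lower bound.** Let $\delta$ be rational with $H(\delta)\ge h$, and let $e$ have independent Bernoulli$(\delta)$ bits. Take $\mathcal G=\{e\in T:|e|\ge\delta n-n^{2/3}\}$. Each member has probability at most $2^{-H(\delta)n+o(n)}$. By the claim, at most $2^{(H(\delta)-h)n+o(n)}$ members share a value of $(\sigma,\tau)$. The map $\sigma$ takes at most $2^{(h-R)n}$ values.

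The product of these three bounds is $2^{-Rn+o(n)}$, so Lemma 2 gives $E_\infty(\delta)\ge R$. The supremum of $R$ over pairs with $h\le H(\delta)$ is $f(\delta)$ whenever $f(\delta)>0$. Thus $E_\infty\ge f$ at rational points, and everywhere by continuity. Finally, $E_\infty\le E_t\le E_2$. ∎

The two examples in the introduction are $f=H$ and $f(\delta)=\min\{H(\delta),H(0.01)\}$.

## 3 Predictions with Limited Independence

The problems of Theorem 2 have the same exponent for every $t$. We now show that the exponents can differ by almost as much as (C2) allows.

**Theorem 3.** *Fix an integer $t\ge2$ and rationals $\delta,\rho\in(0,\frac12)$. There are constants $\Delta>0$ and $c>1$, and a subset problem $\Phi$, such that:*

1. *with any $(\infty,\rho)$-predictor, $\Phi$ is solvable in polynomial time with probability $1-2^{-\Omega(n)}$;*
2. *$E_t(\delta)\ge s\Delta$;*
3. *$\Phi$-Extension is solvable in time $c^k|I|^{O(1)}$.*

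*Moreover, fix $t$ and $\eta>0$, and let $\rho=\delta$. One can take $\Delta\ge(1-\eta)(1-H(\delta))$ if $\delta$ is sufficiently close to $\frac12$, and $\Delta\ge(1-\eta)H(\delta)$ if $\delta$ is sufficiently small.*

For $\rho=\delta$, item 1 and (C2) force $E_t(\delta)\le\Pi(\delta)$. So if $s=1$, both estimates are optimal up to the factor $1-\eta$. Under this assumption they have the following meaning.

- For weak predictors, the exponent without predictions is at most $1-H(\delta)$, by (C1). Independent predictions remove all of it, while $t$-wise independent ones remove at most an $\eta$ fraction.
- For strong predictors, the Hamming-ball search has nearly the best possible exponent under $t$-wise independence, although the problem is polynomial under mutual independence.

### 3.1 From Codes to Problems

A *gadget* consists of a linear map $\sigma_0$ on $\mathbb F_2^B$ and a $t$-wise independent law $\mu$ on $\mathbb F_2^B$. The law has rational probabilities and marginals at most $\delta$. For any law $\nu$ of $e$, define its *ambiguity* as
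$$A(\nu)=H(e\mid\sigma_0(e)).$$
Let $C=\ker\sigma_0$, and let $W$ be uniform on $C$ and independent of $e$. Since $W+e$ is uniform on the coset of $e$,
$$A(\nu)=H(W\mid W+e)=\dim C-I(W;W+e).\tag{1}$$
Write $\nu_\rho$ for the law of independent Bernoulli$(\rho)$ bits. The *gap* of the gadget is $(A(\mu)-A(\nu_\rho))/B$.

We will reveal just enough parity checks to resolve the ambiguity of independent errors. Under $\mu$, the remaining ambiguity hides a Circuit-SAT instance.

**Lemma 4.** *If a gadget has gap greater than $\Delta>0$, then some problem satisfies items 1–3 of Theorem 3.*

*Proof.* Put $\alpha=A(\nu_\rho)/B$ and $\beta=A(\mu)/B$, and fix $\zeta>0$ with $\beta-\alpha-3\zeta\ge\Delta$.

Consider a *group* of $N$ blocks of length $B$, with errors drawn from $\nu_\rho$. We hash it as in Slepian and Wolf (1973). By the law of large numbers, with probability tending to 1 as $N\to\infty$, the error has conditional probability at least $2^{-(\alpha+\zeta/2)NB}$ given the $N$ values of $\sigma_0$. For given values, at most $2^{(\alpha+\zeta/2)NB}$ vectors have this property. A random linear map $\pi$ with $\lfloor(\alpha+\zeta)NB\rfloor$ rows separates the error from the other such vectors with probability tending to 1.

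We also use concatenated codes of rate $1-\zeta$ (Forney, 1966). They provide a constant $\gamma>0$ and, for all large $n$, a polynomial-time constructible linear map $\sigma_3$ on $\mathbb F_2^n$ with at most $\zeta n$ output bits. Every vector of weight at most $\gamma n$ can be recovered from its image in polynomial time.

Fix $N$ and $\pi$ so that the error in a group can be decoded with failure probability at most $\gamma/2$. Split $[n]$ into groups. Let $\sigma_1$ apply $\sigma_0$ to every block. Let $\sigma_2$ apply $\pi$ to every group and also output the $O(1)$ leftover coordinates. Our problem is $(\sigma,\tau)$-SAT with $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ and $\tau$ the identity.

**Correctness and success probability.** The algorithm knows $\sigma(e)=\sigma(Y)+u$. In each group it selects the consistent vector of least cost, where coordinate $i$ costs $1+2^{-i}$. This vector is unique and has minimum Hamming weight. So it is a maximum-likelihood choice for $\nu_\rho$, and it is wrong with probability at most $\gamma/2$.

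The same bound holds when some error probabilities are below $\rho$. Indeed, suppose that $v'\subseteq v$ and that a cheaper vector $v''$ lies in the fibre of $v'$. Then $v''+(v\setminus v')$ is cheaper than $v$ and lies in the fibre of $v$. Thus failure is an increasing event.

Under mutual independence, the groups fail independently. With probability $1-2^{-\Omega(n)}$, the estimate of $e$ is wrong in at most $\gamma n$ coordinates. The map $\sigma_3$ corrects these, and we obtain $S^*$.

**Lower bound.** Draw the blocks of $e$ independently from $\mu$, with zeros in the leftover coordinates. This vector is $t$-wise independent. Let $\mathcal G$ consist of the vectors whose conditional probability given $\sigma_1$ is at most $2^{-(\beta-\zeta)n}$. By the law of large numbers, $\Pr[e\in\mathcal G]=1-o(1)$.

The maps $\sigma_2,\sigma_3$ have at most $(\alpha+2\zeta)n+O(1)$ output bits in total. Hence the sum in Lemma 2 is at most $2^{-(\beta-\alpha-3\zeta)n+O(1)}$, which proves item 2.

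**Extension.** If $k\le\gamma n$, the map $\sigma_3$ determines the only possible solution within distance $k$ of $X$, and we test it. Otherwise exhaustive search takes $2^n\le(2^{1/\gamma})^k$ tests. ∎

### 3.2 Errors Guided by a Random Polynomial

In all three gadgets below, the coordinates are the points of $\mathbb F_q^d$, where $q$ is a power of two. Let $\mathcal P_D$ be the space of formal polynomials of total degree at most $D$. Draw $\Gamma$ uniformly from $\mathcal P_{t-1}$, and let $Z$ be its zero set. Any $t$ points see $Z$ as a random set, yet low-degree polynomials lose most of their freedom on it.

**Lemma 5.** *The events $x\in Z$ are $t$-wise independent, each of probability $1/q$. Also $\Pr[\Gamma=0]\le1/q$. If $\Gamma\ne0$ and $D\ge t$, then the restriction of $\mathcal P_D$ to $Z$ has dimension at most $(t-1)\binom{D+d-1}{d-1}$ over $\mathbb F_q$.*

*Proof.* Given $t$ distinct points, a product of $t-1$ affine functions can vanish at all of them except a chosen one. So evaluation at these points maps $\mathcal P_{t-1}$ onto $\mathbb F_q^t$, which gives the first two statements. The multiples $\Gamma\cdot\mathcal P_{D-t+1}$ vanish on $Z$. The dimension is therefore at most $\binom{D+d}{d}-\binom{D-t+1+d}{d}\le(t-1)\binom{D+d-1}{d-1}$. ∎

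**Lemma 6 (Arbitrary accuracies).** *For all $\delta,\rho\in(0,\frac12)$, some gadget has positive gap.*

*Proof.* Take $q=2$ and fix $j$ with $2^{-j}\le\delta$. Let $e\sim\mu$ be the indicator of the intersection of $j$ independent copies of $Z$. It is $t$-wise independent with marginals $2^{-j}$. It also lies in the binary Reed–Muller code $C$ of degree $D=j(t-1)$. Let $\sigma_0$ have kernel $C$. Then $A(\mu)=H(e)\ge H(2^{-j})$ for every $d$.

The code has dimension at most $(d+1)^D$ and distance $2^{d-D}$. By the union and Chernoff bounds, nearest-codeword decoding under $\nu_\rho$ fails with probability at most
$$2^{(d+1)^D}\bigl(2\sqrt{\rho(1-\rho)}\bigr)^{2^{d-D}}.$$
Fano's inequality gives $A(\nu_\rho)\to0$ as $d\to\infty$. ∎

For weak predictors, we make the prediction correct on $Z$ and purely random elsewhere. Its correct answers then carry mostly redundant information.

**Lemma 7 (Weak predictors).** *For $\rho=\delta\to\frac12$, there are gadgets with gap at least $(1-o(1))(1-H(\delta))$.*

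*Proof.* Take $d=3$, so $B=q^3$, and fix a large $D$. Let $V\subseteq\mathcal P_D$ be spanned by the monomials whose exponent of $x_1$ is odd. Its dimension $v$ does not depend on $q$, and $v\ge\frac12\binom{D+2}{3}\ge D^3/12$. Let $C$ consist of the evaluation vectors of $\operatorname{Tr}P$ for $P\in V$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\sigma_0$ have kernel $C$.

Put $\theta=(1-2\delta)^2$ and $J=B(1-H(\delta))$. Pinsker's inequality gives $J\ge\theta B/(2\ln2)$. Write $\kappa=v\log q$, and choose the largest power of two $q$ with $\theta q^3\le\kappa\ln2$. By maximality,
$$J\ge\kappa/16.\tag{2}$$
As $\delta\to\frac12$, we have $q\to\infty$ and $\theta q^2\to0$. So eventually $1-2\delta\le1/q$.

**The code is nearly balanced.** Weil's bound states that a univariate polynomial $P$ of odd degree $D'$ over $\mathbb F_q$ satisfies $\bigl|\sum_x(-1)^{\operatorname{Tr}P(x)}\bigr|\le(D'-1)\sqrt q$ (Lidl and Niederreiter, 1997, Theorem 5.38). A nonzero $P\in V$ stays nonzero as a polynomial in $x_1$ for all but a $D/q$ fraction of the pairs $(x_2,x_3)$. It then has odd degree. Its codeword $w$ therefore satisfies
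$$\bigl|B-2|w|\bigr|\le\xi B,\qquad\text{where }\xi=2D/\sqrt q .$$
In particular $\dim C=\kappa$ once $\xi<1$.

**Independent errors.** The sum of two independent samples of $\nu_\delta$ has Bernoulli$(\frac{1-\theta}2)$ bits. Hence $2^B$ times the collision probability of $W+e$ equals
$$\mathbb E_{w\in C}\bigl[(1-\theta)^{|w|}(1+\theta)^{B-|w|}\bigr]\le2^{-\kappa}\exp(\theta B)+\exp(\theta\xi B)\le2\exp(\theta\xi B).$$
Shannon entropy is at least collision entropy, so $H(W+e)\ge B-1-2\xi J$. Thus
$$I(W;W+e)=H(W+e)-BH(\delta)\ge(1-2\xi)J-1 .$$

**Dependent errors.** Under $\mu$, let $e$ be zero on $Z$ and have independent uniform bits elsewhere. This law is $t$-wise independent, with marginals $\frac12(1-\frac1q)\le\delta$. Given $\Gamma$, the vector $W+e$ reveals only the restriction of $W$ to $Z$. By Lemma 5 and (2),
$$I(W;W+e)\le I(W;W+e\mid\Gamma)\le(t-1)\binom{D+2}{2}\log q+\frac\kappa q\le\Bigl(O\bigl(\tfrac tD\bigr)+\frac{16}q\Bigr)J .$$
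Since $J\to\infty$, equation (1) gives $A(\mu)-A(\nu_\delta)\ge(1-O(t/D)-o(1))J$. The constant $D$ can be arbitrarily large. ∎

For strong predictors we reverse the roles. The polynomials become parity checks, and all errors lie inside $Z$. The decoding step adapts an argument of Abbe et al. (2015) and Saptharishi et al. (2016).

**Lemma 8 (Strong predictors).** *For rational $\rho=\delta\to0$, there are gadgets with gap at least $(1-o(1))H(\delta)$.*

*Proof.* Fix a large $d$, then a much larger $r$, and let $m=\dim\mathcal P_r=\binom{r+d}{d}$. Choose the largest power of two $q$ with $\lambda:=\delta q^d\le m/2$. Then $\lambda>m/2^{d+1}\ge1$. Put $L=\log(1/\delta)$. As $\delta\to0$ with $d,r$ fixed,
$$\log B=L+O(1),\qquad\log q=L/d+O(1),\qquad BH(\delta)=(1+o(1))\lambda L.$$
Let $\sigma_0(e)$ be the functional $\Lambda(P)=\sum_{x\in e}P(x)$ on $\mathcal P_{2r+1}$. It is $\mathbb F_2$-linear in $e$.

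**Independent errors.** Call $e$ *good* if the evaluations at its points are linearly independent on $\mathcal P_r$. We first show that a good $e$ can be recovered from $\Lambda$.

For each $x\in e$, take $P_x\in\mathcal P_r$ equal to 1 at $x$ and to 0 on the rest of $e$. Testing against the $P_x$ shows that $Q\in\mathcal P_{r+1}$ vanishes on $e$ exactly when $\Lambda(QP)=0$ for all $P\in\mathcal P_r$. So $\Lambda$ determines the space of all such $Q$.

Their common zero set is exactly $e$. Indeed, let $y\notin e$. If every $P_x$ vanishes at $y$, take $Q=1-\sum_xP_x$. Otherwise, multiply some $P_x$ with $P_x(y)\ne0$ by an affine function that vanishes at $x$ but not at $y$. In both cases we get a polynomial that vanishes on $e$ and not at $y$.

Now let $e\sim\nu_\delta$. By Chebyshev's inequality, $\Pr[|e|>m]\le2/m$. Given a size at most $m$, expose the points of $e$ in random order. At each step, some nonzero polynomial in $\mathcal P_r$ vanishes on the earlier points, and it has at most $rq^{d-1}$ zeros. For large $q$, the new evaluation thus depends on the earlier ones with probability at most $2r/q$. So $e$ is bad with probability $p\le2/m+2rm/q$.

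The size $|e|$ has bounded mean, hence entropy $O(1)$, and $\mathbb E|e|^2\le2\lambda^2$. Describing a bad $e$ point by point and applying Cauchy–Schwarz gives
$$A(\nu_\delta)\le O(1)+\mathbb E\bigl[|e|\,\mathbf 1_{\text{bad}}\bigr]\log B\le O(1)+\lambda\sqrt{2p}\,\log B\le\Bigl(\frac2{\sqrt m}+o(1)\Bigr)\lambda L .$$

**Dependent errors.** Under $\mu$, put each point of $Z$ into $e$ independently with probability $\delta q$, which is below 1 for small $\delta$. This law is $t$-wise independent with marginals $\delta$, and
$$H(e\mid\Gamma)=q^{d-1}H(\delta q)\ge\lambda(L-\log q)=\Bigl(1-\frac1d-o(1)\Bigr)\lambda L .$$
The value $\Lambda(P)$ depends only on the restriction of $P$ to $Z$. By Lemma 5 and $\lambda=\Omega_d(r^d)$,
$$H(\sigma_0(e)\mid\Gamma)\le\Bigl((t-1)\binom{2r+d}{d-1}+\frac{\dim\mathcal P_{2r+1}}q\Bigr)\log q\le\bigl(O_{d,t}(1/r)+o(1)\bigr)\lambda L .$$
Since $A(\mu)\ge H(e\mid\Gamma)-H(\sigma_0(e)\mid\Gamma)$, the gap is at least
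$$\Bigl(1-\frac1d-O_{d,t}\bigl(\tfrac1r\bigr)-\frac2{\sqrt m}-o(1)\Bigr)H(\delta).$$
The constants $d$ and then $r$ can be arbitrarily large. ∎

*Proof of Theorem 3.* Apply Lemma 4 to the gadgets of Lemmas 6, 7 and 8. ∎

## 4 The Exact Price in the Query Model

A *query problem* consists, for each $n$, of a set of pairs $(S,\mathcal O)$. Here $S$ is the unique solution, and $\mathcal O$ is an oracle that allows testing whether a given set equals $S$. The algorithm receives a prediction and access to $\mathcal O$. Exponents are defined as before, with queries in place of time.

**Theorem 4.** *Let $2\le t(n)=o(n)$. Functions $f,g$ on $[0,\frac12]$ are the curves $E_\infty,E_t$ of some query problem if and only if they satisfy (C1) and (C2).*

The oracle will reveal $S$ to any nearby query that comes with the right key. A shorter key suffices if the errors of the query are spread evenly with respect to a secret family of sets. Independent errors pass this test, but a $t$-wise independent predictor can draw its errors from the family itself.

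*Proof.* The proof of Theorem 1 applies unchanged and gives necessity.

For sufficiency, put $M=\sum_{i\le t}\binom ni=2^{o(n)}$ and $\gamma=(\log M/n)^{1/3}$. Then $\gamma\to0$ and $\gamma^2n/\log M\to\infty$. An instance is given by $S$, a family $\Omega$ of at most $M$ subsets of $[n]$, and keys. For each $\rho\in\{0,\frac1n,\dots,\frac{\lfloor n/2\rfloor}n,\frac12\}$, there is a key $K_\rho$ of $\lceil nf(\rho)\rceil$ bits and a key $K'_\rho$ of $\lceil ng(\rho)\rceil$ bits.

On a query $(X,\rho,K)$, let $v=X+S$. The oracle returns $S$ if one of the following holds, and $\bot$ otherwise.

- **(a)** $K=K'_\rho$ and $|v|\le(\rho+\gamma)n$.
- **(b)** $K=K_\rho$, and every $\omega\in\Omega\cup\{\emptyset\}$ satisfies $|v\cap\omega|\le\rho|\omega|+\gamma n$ and $|v\setminus\omega|\le\rho(n-|\omega|)+\gamma n$.

For $\rho=0$ the keys are empty, so one query tests whether $X=S$.

**Running time.** Round $\delta$ up to the next allowed $\rho$, and query $X=Y$ with all keys of the appropriate length. Independent errors meet the inequalities in (b) with probability at least $1-2(M+1)\exp(-2\gamma^2n)$, by Hoeffding's inequality. Pairwise independent errors meet the inequality in (a) with probability $1-o(1)$, by Chebyshev's inequality. Since (C1) makes $f$ and $g$ continuous, $E_\infty\le f$ and $E_t\le g$.

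**Lower bound.** Fix $\delta>0$. Apply Carathéodory's theorem to the moments of degree at most $t$ of independent Bernoulli$(\delta)$ bits. It gives a $t$-wise independent law $\mu$ with marginals $\delta$ and support of size at most $M$. Permute its coordinates uniformly at random. Let the permuted law be the predictor's error law, and let $\Omega$ be its support. Choose $S$ and the keys uniformly and independently.

Condition on $Y$, on the algorithm's coins, and on $|e|$. With probability $1-o(1)$ we have $|e|=\delta n+o(n)$. The vector $e$ is now uniform among vectors of its weight, and the keys are uniform and independent of it. Until the first answer other than $\bot$, the queries form a fixed sequence. We count the output as one more query. It therefore suffices to bound the success probability of one fixed query $(X,\rho,K)$. Put $z=X+Y$, so that $v=z+e$.

By counting the vectors in a ball and using (C1), condition (a) has probability at most
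$$2^{-n\left(g(\rho)+(H(\delta)-H(\rho))_+\right)+o(n)}\le2^{-ng(\delta)+o(n)}.$$

For (b), take $\omega=e$, and let $(A,A')=(e_i,z_i)$ for a uniform index $i$. If (b) holds, both crossover probabilities of the channel $A\to A'$ are at most $\rho+o(1)$. Randomizing its output turns it into the symmetric channel with crossover probability $\min\{\rho+o(1),\frac12\}$. By data processing,
$$I(A;A')\ge H(\delta*\rho)-H(\rho)-o(1).$$
There are polynomially many possible joint laws of $(A,A')$. Each arises from at most $2^{nH(A\mid A')}$ vectors $e$, out of at least $2^{nH(A)}/(n+1)$. By (C2), condition (b) therefore has probability at most
$$2^{-n\left(f(\rho)+H(\delta*\rho)-H(\rho)\right)+o(n)}\le2^{-ng(\delta)+o(n)}.$$
All error terms are uniform in $\rho$. A union bound over the queries gives $E_t(\delta)\ge g(\delta)$.

For $E_\infty$, use independent errors of rate $\delta$ and an empty family $\Omega$. A successful query has $|v|\le(\rho+\gamma)n$. Since $f\le g$, it also matches one of two keys of at least $nf(\rho)$ bits. The estimate for (a), with $f$ in place of $g$, gives $E_\infty(\delta)\ge f(\delta)$. ∎

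For example, fix $\rho_0$ and take
$$f(\delta)=(H(\delta)-H(\rho_0))_+,\qquad g(\delta)=H(\delta*\rho_0)-H(\rho_0).$$
These satisfy (C1) and (C2), because $H(q*x)-H(x)$ is nonincreasing in $x\in[0,\frac12]$ for every $q$, by data processing. Here $f(\rho_0)=0$ and $g(\rho_0)=\Pi(\rho_0)$. So in the query model, the worst-case price of pairwise independence is exactly $\Pi$ at every accuracy, and $o(n)$-wise independence does not reduce it.

## 5 Conclusion

The order $\varepsilon^2$ obtained by Belova et al. is the largest gain that predictions can give over the best algorithm for any problem. If $s=1$, every computable curve permitted by (C1) occurs. Under the same assumption, pairwise independence can forfeit almost the whole benefit of a weak predictor.

Our explicit problems are constructed for the purpose, and their instances may have many solutions. We do not determine the curve of any standard graph problem. For explicit problems, the exact price of pairwise independence at intermediate accuracies also remains open.
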